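# Memory AMP with Gaussian and Sufficient Messages for Arbitrary Signals and Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate message passing (AMP) algorithms reduce a noisy linear system to a sequence of denoising problems. Their messages are known to be Gaussian, and to be sufficient statistics, only in an averaged sense and only for regular denoisers. This paper removes these restrictions for right-orthogonally invariant matrices. We construct a memory AMP with dithered damping (DD-MAMP), whose coefficients are computed from the data. For every signal of bounded power and all measurable denoisers, the joint law $P$ of its messages and the Gaussian law $Q$ with L-banded covariance satisfy $P(\mathcal E)\le CQ(\mathcal E)^c$ and $Q(\mathcal E)\le CP(\mathcal E)^c$ for every event $\mathcal E$. The constants do not depend on the dimension, the signal or the denoisers. Consequently, under any prior, the latest message is a sufficient statistic for the message history up to a bounded number of nats. The result is sharp in two ways: no algorithm can guarantee higher signal-to-noise ratios, and near the optimal ones the distance to $Q$ cannot in general tend to zero. As applications, we obtain state evolution for arbitrary denoisers, block-error bounds for arbitrary codes, and Bayes optimality for a broad class of dependent priors.

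## I. Introduction

Consider the recovery of $x\in\mathbb R^N$ from $y=Ax+n$, where $A\in\mathbb R^{M\times N}$ is known and $n$ is white Gaussian noise. Knowledge about $x$ is often available only through a denoiser or a decoder built for the additive white Gaussian noise (AWGN) channel. This paper asks how faithfully such a channel can be produced from $(A,y)$.

### A. Background

AMP [2] alternates between a linear step and a denoiser. For Gaussian $A$, its mean square error (MSE) follows a scalar recursion called state evolution [3]. Orthogonal/vector AMP (OAMP/VAMP) [4]–[6] extends this to right-orthogonally invariant matrices by means of a linear minimum MSE (LMMSE) filter. Memory AMP (MAMP) [7] replaces that filter by a long-memory matched filter and adds optimized damping.

Takeuchi [8] interpreted optimized damping as the formation of a sufficient statistic. Liu, Huang, Yang, Zhang and Kurkoski [1] developed this into sufficient-statistic MAMP (SS-MAMP). They showed that damping makes the error covariances of any MAMP *L-banded*, meaning that entry $(s,t)$ depends only on $\max(s,t)$. This forces state evolution to converge.

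### B. Motivation and Related Works

Three gaps remain in this theory.

First, Gaussianity is known only for regular statistics, such as empirical averages. Gaussianity of the error vectors themselves is set aside as too strong in [1, Sec. II-B]. State evolution therefore does not control an event such as a block decoding error.

Second, and for the same reason, sufficiency is defined in [1, Sec. IV-B] through limiting MSEs instead of posterior distributions.

Third, the denoiser must be regular. Non-separable Lipschitz denoisers are treated in [9], [10], and discontinuous scalar denoisers in [11]. The predictions of [12], [13] concern general denoisers, and the capacity results of [14], [15] require state evolution to hold for a channel decoder.

These gaps have a common cause. Existing proofs place the messages near Gaussian vectors in Euclidean distance, and an arbitrary map does not preserve such closeness.

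### C. Contributions

We address the following question.

- Can the linear processor make its messages behave as AWGN observations for *every* signal, denoiser and event, with no loss relative to OAMP/VAMP?

We show that it can, up to an arbitrarily small loss in signal-to-noise ratio (SNR). The algorithm, DD-MAMP, adds fresh Gaussian noise when it damps. It then uses the part of the LMMSE output that it has withheld to measure the quality of the denoiser output.

- The probability of any event is within fixed powers of its probability in the L-banded Gaussian model. Given the latest message, the earlier ones carry $O(1)$ nats about $x$ (Theorem 1).
- We determine, up to their boundary, the SNR sequences that can be guaranteed from the MSEs of the denoisers. DD-MAMP attains them (Theorem 2).
- Near the optimal SNR, no algorithm achieves Gaussianity with vanishing total variation error, unless the spectrum is flat (Theorem 3).
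- Arbitrary denoisers reach the OAMP/VAMP fixed point of their MSE curves. Hard-decision AWGN decoders achieve the Gaussian-input capacity with exponentially small block error (Corollaries 1 and 2).
- DD-MAMP is Bayes optimal for priors with a limiting AWGN error curve whose fixed point does not jump. Log-concave priors have no such jump (Theorem 4).

The results concern real-valued systems and a number of iterations that does not grow with $N$.

### D. Connection to Existing Work

*Connection to SS-MAMP [1] and long-memory OAMP [8]:* The link between damping, L-banded covariance and sufficiency comes from these papers. They assume an independent and identically distributed (IID) signal and separable Lipschitz denoisers, and their damping uses the error covariance matrices. DD-MAMP needs neither assumption and inverts no error covariance matrix.

*Connection to state evolution proofs:* We use the conditioning method of [16], [3], [5], [6] and, as in [17], orthogonalize the denoiser outputs. Non-asymptotic Gaussian couplings for regular denoisers appear in [18], [19]. Converting a coupling into a divergence bound by Gaussian smoothing is a standard device, see [20]. Here it is applied at each iteration, conditionally on the actual past, so no approximation error passes through a denoiser.

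*Connection to data-driven tuning:* Onsager coefficients were estimated from the data in [21]. Our validation step is a form of Gaussian data splitting [22].

*Connection to capacity and replica results:* The superposition and area arguments in Section V follow ideas of [14], [15]. A formula of the type in Theorem 4 was proposed for general priors in [23]. For IID priors it was proved under a high-temperature condition in [24].

### E. Notation

We write $\langle a|b\rangle=a^{\rm T}b/N$ and ${\rm mse}(a)=\|a-x\|^2/N$. The projections onto a subspace $E$ and its orthogonal complement are $\Pi_E$ and $\Pi_E^\perp$. To *normalize* a vector is to scale it to norm $\sqrt N$. If a Gram–Schmidt step gives zero, a normalized vector in the required orthogonal complement is chosen by a fixed measurable rule. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\}$, and ${\rm KL}$ is relative entropy.

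### F. Paper Outline

Section II states the model. Section III presents DD-MAMP and the main theorem, and Section IV shows that it is sharp. Section V contains the applications. The longer proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

**Assumption 1.** $A=U\Sigma V^{\rm T}$, where $V$ is Haar orthogonal and independent of $(U,\Sigma)$. The noise $n\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. We condition on $(U,\Sigma)$, and the eigenvalues $\lambda_1,\dots,\lambda_N$ of $A^{\rm T}A/\sigma^2$ lie in $[0,\Lambda]$.

Put
$$W=A^{\rm T}A/\sigma^2,\qquad b=A^{\rm T}y/\sigma^2,\qquad w=b-Wx. \tag{1}$$
Then $W=V{\rm diag}(\lambda_i)V^{\rm T}$ and $w=V{\rm diag}(\sqrt{\lambda_i})\nu$, with $\nu\sim\mathcal N(0,I_N)$ independent of $V$. For a function $p$, write $\langle p\rangle=N^{-1}\sum_ip(\lambda_i)$.

**Assumption 2.** The signal $x$ is deterministic with $\|x\|^2\le N$. The denoisers $\phi_t:\mathbb R^{N\times t}\to\mathbb R^N$ are Borel measurable.

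Random signals, random codebooks and side information are covered by conditioning on them. They must be independent of $A$, $n$ and the dither introduced below.

The next assumption is used only for statements about limits.

**Assumption 3.** $N\to\infty$ with $\Lambda$ fixed, and the empirical law of the $\lambda_i$ converges weakly to a law $\mu$ with positive mean.

### B. Orthogonal LMMSE Estimator

For $v\in[0,1]$, define
$$a_v(\lambda)=\frac{(1+v\lambda)^{-1}}{\langle(1+v\lambda)^{-1}\rangle},\qquad F(v)=\langle\lambda a_v\rangle,\qquad p_v(\lambda)=F(v)-\lambda a_v(\lambda). \tag{2}$$
The number $F(v)$ is the output SNR of the OAMP/VAMP linear estimator when its input has MSE $v$. We have $0\le F\le\Lambda$, $\langle p_v\rangle=0$, and
$$\frac1{1+vF(v)}=\Big\langle\frac1{1+v\lambda}\Big\rangle,\qquad \frac{F(v)}{1+vF(v)}=\Big\langle\frac\lambda{1+v\lambda}\Big\rangle. \tag{3}$$

**Lemma 1 (Transfer Function).** For all $v,v'\in[0,1]$,
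$$\langle\lambda a_{v'}a_v\rangle+v\langle p_{v'}p_v\rangle=F(v'). \tag{4}$$
The function $F$ is nonincreasing, and is Lipschitz with a constant depending only on $\Lambda$.

*Proof:* By (3), $(1+v\lambda)a_v(\lambda)=1+vF(v)$. Hence the left side of (4) equals
$$\langle\lambda a_{v'}a_v(1+v\lambda)\rangle-vF(v')F(v)=F(v').$$
Exchanging $v$ and $v'$ and subtracting gives $F(v')-F(v)=(v-v')\langle p_{v'}p_v\rangle$. Thus $dF/dv=-\langle p_v^2\rangle$. ∎

Under Assumption 3, $F$ converges uniformly to the function $F_\mu$ obtained by averaging over $\mu$.

We also need the extrinsic variance of an estimate with MSE $D$ formed at SNR $\rho$:
$${\rm ext}(\rho,D)=\frac1{\max\{1,\;1/D-\rho\}},\qquad {\rm ext}(\rho,0)=0. \tag{5}$$
It is nondecreasing and $(1+\rho)^2$-Lipschitz in $D$.

### C. L-Banded Gaussian Model

Fix a grid of SNRs $0=\rho_0<\rho_1<\dots<\rho_T$, and let $\Delta_t=\rho_t-\rho_{t-1}$.

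**Definition 1 (L-Banded Gaussian Model).** Let $B$ be a standard Brownian motion in $\mathbb R^N$. Denote by $Q_x$ the joint law of
$$r_t=x+B(\rho_t)/\rho_t,\qquad t=1,\dots,T. \tag{6}$$

In this model $r_t$ is an AWGN observation with SNR $\rho_t$. The error covariance $1/\rho_{\max(s,t)}$ is L-banded, and $r_t$ is exactly sufficient for $x$ given $r_1,\dots,r_t$ [1, Lemma 10].

We will use the following coupling. Let $z\sim\mathcal N(0,I_N)$ and $\dim E\le2T+1<N$. The normalization $z^\circ$ of $\Pi_E^\perp z$ is uniform on the sphere of radius $\sqrt N$ in $E^\perp$, and
$$\|z^\circ-z\|\le\|\Pi_Ez\|+\big|\|\Pi_E^\perp z\|-\sqrt N\big|. \tag{7}$$
By concentration of the Gaussian norm [25], the sub-Gaussian norm of the right side is bounded in terms of $T$ alone.

## III. Dithered-Damping MAMP (DD-MAMP)

Fix the grid and a margin $\varepsilon$ with $0<\varepsilon\le\langle\lambda\rangle$, and let $N>2T+1$. From now on, $C<\infty$ and $c\in(0,1]$ denote constants that depend only on $\Lambda$, $\varepsilon$ and the grid.

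### A. DD-MAMP Algorithm

Let $z_1,\dots,z_T$ be independent $\mathcal N(0,I_N)$ vectors generated by the algorithm. They are called the dither.

> **DD-MAMP.** Set $h_0=x_1=0$. Let $v_1$ be $(\langle b|b\rangle-\langle\lambda\rangle)/\langle\lambda^2\rangle$, clipped to $[0,1]$. For $t=1,\dots,T$, put $F_t=F(v_t)$. Stop if $F_t<\rho_t+\varepsilon$. Otherwise perform the following steps.
>
> *Linear estimation:*
> $$e_t=F_tx_t+a_{v_t}(W)(b-Wx_t). \tag{8a}$$
>
> *Dithered damping:* With $\omega_t=\Delta_t/(F_t-\rho_{t-1})$ and $\kappa_t=\sqrt{\Delta_t(1-\omega_t)}$,
> $$h_t=(1-\omega_t)h_{t-1}+\omega_te_t+\kappa_tz_t,\qquad r_t=h_t/\rho_t. \tag{8b}$$
>
> *Denoising:* Compute $d_t=\phi_t(r_1,\dots,r_t)$. Let $u_t$ be the normalized component of $d_t$ orthogonal to $h_1,\dots,h_t,u_1,\dots,u_{t-1}$.
>
> *Validation:* Let $c_t$ be $\langle u_t|e_t\rangle/(F_t-\rho_t)$, clipped to $[-1,1]$. Put
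> $$\hat x_t=\frac{x_t+v_th_t}{1+v_t\rho_t}+c_tu_t,\qquad D_t=\Big(\frac{v_t}{1+v_t\rho_t}-c_t^2\Big)_+. \tag{8c}$$
>
> *Orthogonalization:*
> $$x_{t+1}=\frac{\hat x_t-D_th_t}{1-\rho_tD_t},\qquad v_{t+1}=\frac{D_t}{1-\rho_tD_t}. \tag{8d}$$

The steps have the following interpretation.

- The vector $e_t/F_t$ is the usual OAMP/VAMP message.
- Equation (8b) is one step of a Brownian bridge from $(\rho_{t-1},h_{t-1})$ to $(F_t,e_t)$. It releases only part of the available SNR.
- The withheld part $e_t-h_t$ acts as an observation of $x$ that the denoiser has not seen. It gives the estimate $c_t$ of $\langle u_t|x\rangle$, so no derivative of $\phi_t$ is needed.
- The vector $\hat x_t$ approximates the projection of $x$ onto all messages and denoiser outputs so far. This is full damping in Gram–Schmidt form.

On every run, $v_{t+1}={\rm ext}(\rho_t,D_t)\le v_t\le1$ and $\kappa_t^2\ge\Delta_t\varepsilon/\Lambda$.

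Let $J$ be the number of completed iterations. For the analysis only, we continue the sequence after a stop by
$$h_t=h_{t-1}+\Delta_tx+\sqrt{\Delta_t}\,z_t,\qquad r_t=h_t/\rho_t\qquad(t>J).$$
Let $P_x$ be the law of the resulting $(r_1,\dots,r_T)$. Theorem 2 will show that $J=T$ with high probability when the denoisers are good enough for the grid.

### B. Gaussianity and Sufficiency of DD-MAMP

Define the errors
$$f_t=x_t-x,\quad g_t=h_t-\rho_tx,\quad \xi_t=e_t-F_tx,\quad \zeta_t=\xi_t-g_{t-1},\quad \delta_t=g_t-g_{t-1}.$$
For $t\le J$, equations (8a) and (8b) give
$$\xi_t=a_{v_t}(W)w+p_{v_t}(W)f_t,\qquad \delta_t=\omega_t\zeta_t+\kappa_tz_t. \tag{9}$$

The next lemma shows that, given the past, $\zeta_t$ is within a bounded distance of a Gaussian vector.

**Lemma 2 (Conditional Law of the Innovation).** Suppose that Assumptions 1–2 hold. There is a filtration $(\mathcal G_t)$ such that $h_t$ is $\mathcal G_t$-measurable and $\{J\ge t\}\in\mathcal G_{t-1}$. The dither $z_t$ is independent of $\mathcal G_{t-1}$ and $\zeta_t$ jointly. Moreover:

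(a) On $\{J\ge t\}$, the number $F_t$ and a subspace $E=E_{t-1}$ of dimension $2t-1$ are $\mathcal G_{t-1}$-measurable, as are $\Pi_E\zeta_t$ and $\|\Pi_E^\perp\zeta_t\|$. Given $\mathcal G_{t-1}$, the direction of $\Pi_E^\perp\zeta_t$ is uniform in $E^\perp$.

(b) We have $\|\eta_t\|_{\psi_2}\le C$, where $\eta_t=0$ on $\{J<t\}$ and otherwise
$$\eta_t=\|\Pi_E\zeta_t\|+\Big|\|\Pi_E^\perp\zeta_t\|-\sqrt{N(F_t-\rho_{t-1})}\Big|.$$

**Lemma 3 (Accuracy of the Measured Variances).** Suppose that Assumptions 1–2 hold, and let $0<\tau\le1$. With probability at least $1-Ce^{-cN\tau^2}$, for all $1\le t\le J$,
$$|{\rm mse}(\hat x_t)-D_t|\le\tau,\qquad D_t\le{\rm mse}(d_t)+\tau. \tag{10}$$
On the same event, the estimate $\check x_t=x_{t+1}+v_{t+1}(I+v_{t+1}W)^{-1}(b-Wx_{t+1})$ satisfies
$$\Big|\langle\check x_t-x|W^j(\check x_t-x)\rangle-\Big\langle\frac{v_{t+1}\lambda^j}{1+v_{t+1}\lambda}\Big\rangle\Big|\le\tau,\qquad j=0,1. \tag{11}$$

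*Proof of Lemmas 2 and 3:* See Appendix A. ∎

**Theorem 1 (Gaussianity and Sufficiency).** Suppose that Assumptions 1–2 hold.

(a) For every Borel set $\mathcal E\subset\mathbb R^{N\times T}$,
$$P_x(\mathcal E)\le C\,Q_x(\mathcal E)^c,\qquad Q_x(\mathcal E)\le C\,P_x(\mathcal E)^c. \tag{12}$$
In addition, ${\rm KL}(P_x\|Q_x)\le C$.

(b) Let $x$ have any prior on $\{\|x\|^2\le N\}$. Let $P(\cdot|r_1,\dots,r_t)$ be its true posterior, and $Q(\cdot|r_t)$ its posterior for an AWGN channel with SNR $\rho_t$. Then
$$I(x;r_1,\dots,r_{t-1}\,|\,r_t)\le\mathbb E\,{\rm KL}\big(P(\cdot|r_1,\dots,r_t)\,\big\|\,Q(\cdot|r_t)\big)\le C. \tag{13}$$

The constants do not depend on $N$, $x$, the prior or the denoisers.

*Proof:* (a) Let $\pi_t$ be the conditional density of $\delta_t$ given $\mathcal G_{t-1}$. It is positive, being a mixture of Gaussian densities. Let $\bar\pi_t$ be the density of $\mathcal N(0,\Delta_tI)$, and put
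$$L_t=\bar\pi_t(\delta_t)/\pi_t(\delta_t),\qquad Z_t=L_1\cdots L_t,\qquad Z_0=1.$$
Successive conditioning shows that, after reweighting by $Z_T$, the $\delta_t$ are independent with densities $\bar\pi_t$. Hence
$$Q_x(\mathcal E)=\mathbb E[Z_T1_{\mathcal E}].$$

We first bound one factor. On $\{J<t\}$ we have $L_t=1$. On $\{J\ge t\}$, fix $\mathcal G_{t-1}$ and take $z,z^\circ$ as in (7). By (9) and Lemma 2(a), $\pi_t$ is the average over $z$ of the density of $\mathcal N(\omega_t\zeta(z),\kappa_t^2I)$, where
$$\zeta(z)=\Pi_E\zeta_t+\|\Pi_E^\perp\zeta_t\|\,z^\circ/\sqrt N.$$
Since $\omega_t^2(F_t-\rho_{t-1})+\kappa_t^2=\Delta_t$, the density $\bar\pi_t$ is the same average with $\zeta(z)$ replaced by $\sqrt{F_t-\rho_{t-1}}\,z$. These two vectors differ in norm by at most $\eta_t+\sqrt\Lambda\|z^\circ-z\|$.

Let $0<\alpha\le1$ and $\beta\in\{-\alpha,1+\alpha\}$. The map $(s,s')\mapsto s^\beta s'^{1-\beta}$ is jointly convex. For two Gaussian densities with covariance $\kappa^2I$ and means at distance $d$, its integral is $\exp\{\alpha(1+\alpha)d^2/(2\kappa^2)\}$. Jensen's inequality and (7) therefore give, for all sufficiently small $\alpha$,
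$$\mathbb E[L_t^\beta|\mathcal G_{t-1}]=\int\bar\pi_t^\beta\pi_t^{1-\beta}\le\mathbb E_z\,e^{C\alpha(\eta_t^2+\|z^\circ-z\|^2)}\le2e^{C\alpha\eta_t^2}. \tag{14}$$

By Hölder's inequality, (14) and Lemma 2(b),
$$\mathbb EZ_T^{-\alpha}\le\prod_t(\mathbb EL_t^{-T\alpha})^{1/T}\le C$$
for small $\alpha$.

For the positive moment we use induction. Suppose that $\mathbb EZ_{t-1}^{1+\alpha'}\le C$ for some $\alpha'\in(0,1]$. Take $\alpha\le\alpha'/2$ and $\ell=(1+\alpha')/(\alpha'-\alpha)\le4/\alpha'$. Then
$$\mathbb EZ_t^{1+\alpha}\le2\,\mathbb E\big[Z_{t-1}^{1+\alpha}e^{C\alpha\eta_t^2}\big]\le2\big(\mathbb EZ_{t-1}^{1+\alpha'}\big)^{1-1/\ell}\big(\mathbb Ee^{C\alpha\ell\eta_t^2}\big)^{1/\ell}.$$
The right side is bounded if $\alpha$ is small enough. After $T$ steps we obtain a constant $\alpha>0$ with $\mathbb EZ_T^{1+\alpha}\le C$ and $\mathbb EZ_T^{-\alpha}\le C$.

Take $c=\alpha/(1+\alpha)$. Hölder's inequality gives
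$$Q_x(\mathcal E)\le(\mathbb EZ_T^{1+\alpha})^{1-c}P_x(\mathcal E)^c,$$
$$P_x(\mathcal E)=\mathbb E[(Z_T1_{\mathcal E})^cZ_T^{-c}]\le Q_x(\mathcal E)^c(\mathbb EZ_T^{-\alpha})^{1-c}.$$
By data processing and Jensen's inequality, ${\rm KL}(P_x\|Q_x)\le-\mathbb E\log Z_T\le\alpha^{-1}\log\mathbb EZ_T^{-\alpha}\le C$.

(b) By (a), the relative entropy between the two joint laws of $(x,r_1,\dots,r_t)$ is at most $C$. Under $Q$, the posterior depends only on $r_t$. The chain rule gives the second inequality in (13). The first holds because $P(\cdot|r_t)$ minimizes the expected divergence among all kernels that depend only on $r_t$. ∎

**Remark 1.** By (12), a sequence of events has vanishing probability for DD-MAMP if and only if it does in the Gaussian model. The same holds for exponentially small probabilities. For example,
$$\sqrt{\rho_t}\,\|r_t-x\|_\infty/\sqrt{2\log N}\to1$$
in probability, whatever the denoisers are. Since $s\mapsto s^c$ is concave, (12) also survives averaging over random signals and denoisers.

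### C. Complexity of DD-MAMP

Apart from the filter in (8a) and the denoiser, iteration $t$ costs $O(Nt)$. The matrix inverse in the filter can be avoided, as in [7]. Let
$$\mathcal B_v(a,a')=\langle\lambda aa'\rangle+v\big(\langle\lambda^2aa'\rangle-\langle\lambda a\rangle\langle\lambda a'\rangle\big).$$
Replace $a_v$ by a polynomial of degree at most $L$ that solves $\mathcal B_v(a,a_v)=\langle\lambda a\rangle$ for all such polynomials $a$. Define $F$ and $p_v$ from it as in (2).

Then (4) still holds. The new $F(v)$ is the maximum of $2\langle\lambda a\rangle-\mathcal B_v(a,a)$ over these polynomials, so it is nonincreasing. It approaches the original $F(v)$ geometrically in $L$, by the expansion (20) in Appendix A.

The proofs of Theorem 1 and of Theorem 2(a) below use only these properties and boundedness. They therefore apply with the new $F$, with constants that also depend on $L$ and on a bound for the polynomial coefficients. The filter then costs $O((L+1)MN)$ per iteration.

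## IV. Optimality of DD-MAMP

### A. Feasible SNR Sequences

Fix MSE targets $D_1^*,\dots,D_{T-1}^*>0$. We say that the targets are *met* if ${\rm mse}(\phi_t(r_1,\dots,r_t))\le D_t^*$ for all $t<T$. Define
$$v_1^*=1,\qquad v_{t+1}^*=\min\{v_t^*,\;{\rm ext}(\rho_t,D_t^*)\}. \tag{15}$$

**Theorem 2 (Feasible SNR Sequences).** Suppose that Assumption 1 holds.

(a) Let Assumption 2 hold, and let $\rho_t+2\varepsilon\le F(v_t^*)$ for all $t\le T$. If the targets are met with $Q_x$-probability at least $1-p$, then DD-MAMP satisfies
$$\Pr(J<T)\le C(p^c+e^{-cN}).$$

(b) Let Assumption 3 hold, and let $\rho_t>F_\mu(v_t^*)$ for some $t\le T$. Then there are a random signal and denoisers with side information that have the following two properties.

- In the Gaussian model, with probability tending to one, $\|x\|^2\le N$ and the targets are met.
- For every randomized rule that computes each $r_j$ from $(A,y,d_1,\dots,d_{j-1})$, the joint law of the signal, the side information and the messages is asymptotically singular to its law in the Gaussian model.

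*Proof:* (a) By Theorem 1, the targets are met with $P_x$-probability at least $1-Cp^c$. Suppose that they are met and that (10) holds. Since $v_{t+1}={\rm ext}(\rho_t,D_t)\le v_t$, we obtain $v_t\le v_t^*+C\tau$ for all $t\le\min(J+1,T)$. For a small constant $\tau$, Lemma 1 gives
$$F_t\ge F(v_t^*)-\varepsilon\ge\rho_t+\varepsilon.$$
Hence no stop occurs.

(b) Choose $s<1$ with $\rho_t>F_\mu(sv_t^*)$, and let $x\sim\mathcal N(0,sI)$. Let $o_1,o_2,\dots$ be nested collections of independent AWGN observations such that $x$ given $o_j$ has covariance $sv_j^*I$. The collection $o_1$ is empty.

Let $\phi_j$ be the posterior mean given $(o_{j+1},r_j)$ in the Gaussian model. In that model its MSE converges in probability to
$$\frac1{\rho_j+1/(sv_{j+1}^*)}<D_j^*.$$
This proves the first property.

Put $v=sv_t^*$, and consider the estimate $(\mathbb E[x|o_t]+v\rho_tr_t)/(1+v\rho_t)$. In the Gaussian model, its MSE converges in probability to $v/(1+v\rho_t)$.

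Under any rule, this estimate is a function of $(A,y,o_t)$ and independent randomness. Given these, $x$ is Gaussian with covariance $v(I+vW)^{-1}$. A ball has the largest Gaussian probability when it is centered at the mean. By (3) and the law of large numbers, the MSE is therefore at least $v/(1+vF_\mu(v))-o_P(1)$. Since $\rho_t>F_\mu(v)$, the MSE separates the two laws. ∎

### B. Exact Gaussianity Is Impossible

For a flat spectrum, (8b) is an exact Brownian bridge and $P_x=Q_x$. For any other limiting spectrum, the bound on ${\rm KL}(P_x\|Q_x)$ cannot in general be improved to $o(1)$.

**Theorem 3 (No Gaussianity in Total Variation).** Suppose that Assumptions 1 and 3 hold, and that
$$(1+\rho)^{-2}<\int(1+\lambda)^{-2}\,d\mu. \tag{16}$$
Then every sequence of randomized maps $(A,y)\mapsto r$ satisfies
$$\liminf_{N\to\infty}\ \sup_{\|x\|^2\le N}{\rm TV}\big({\rm Law}(r),\,\mathcal N(x,I/\rho)\big)>0.$$
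If $\mu$ is not a point mass, (16) holds for all $\rho$ in a neighborhood of $F_\mu(1)$.

*Proof:* Choose $s<1$ such that $D=s/(1+s\rho)$ and $K=\int s^2(1+s\lambda)^{-2}d\mu$ satisfy $D^2<K$. Let $x\sim\mathcal N(0,sI)$ and
$$X=\big(\|x-D\rho r\|^2-ND\big)/\sqrt N.$$
If $r$ is an exact AWGN observation, then $x-D\rho r\sim\mathcal N(0,DI)$. Hence $\mathbb Ee^{{\rm i}X}\to e^{-D^2}$.

Now let $r$ be computed from $(A,y)$. Given $(A,y,r)$, the signal is Gaussian with covariance $s(I+sW)^{-1}$. A real Gaussian variable $Y$ with variance $v$ and any mean satisfies $|\mathbb Ee^{{\rm i}\theta Y^2}|\le(1+4\theta^2v^2)^{-1/4}$. Therefore
$$|\mathbb Ee^{{\rm i}X}|\le\prod_i\Big(1+\frac{4s^2}{N(1+s\lambda_i)^2}\Big)^{-1/4}\to e^{-K}.$$
The two joint laws of $(x,r)$ are thus at total variation distance at least $(e^{-D^2}-e^{-K})/2-o(1)$. The first claim follows because $\Pr(\|x\|^2\le N)\to1$. The last claim follows from (3) and the strict Jensen inequality. ∎

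## V. State Evolution, Capacity and Bayes Optimality

Assumptions 1 and 3 hold throughout this section.

### A. State Evolution for Arbitrary Denoisers

For a continuous function $m:(0,\infty)\to[0,\infty)$, let $\rho_\star$ be the smallest positive solution of
$$\rho=F_\mu\big({\rm ext}(\rho,m(\rho))\big). \tag{17}$$
It exists because the right side is continuous and lies in $[F_\mu(1),\Lambda]$. When $m$ is the minimum MSE (MMSE) curve of an IID prior, (17) is the fixed-point equation of Bayes-optimal OAMP/VAMP.

**Corollary 1 (State Evolution).** Let $x$ be deterministic or random, with $\|x\|^2\le N$. Suppose that, for each $\rho>0$, a measurable denoiser has MSE at most $m(\rho)+o_P(1)$ on the AWGN channel with SNR $\rho$. Then, for every $\rho\in(0,\rho_\star)$, there are a margin and a grid ending at $\rho_T=\rho$ such that DD-MAMP with these denoisers satisfies
$$\Pr(J=T)\to1,\qquad {\rm mse}(d_T)\le m(\rho)+o_P(1).$$
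Every statistic of $(x,r_1,\dots,r_T)$ that converges in probability to a constant in the Gaussian model has the same limit for DD-MAMP.

*Proof:* On $(0,\rho]$, the right side of (17) exceeds the left side by at least some $5\varepsilon\in(0,F_\mu(1)]$. Take a grid with mesh at most $\varepsilon$, and targets slightly above $m(\rho_t)$. For large $N$, Theorem 2(a) applies with $p\to0$. The remaining claims follow from (12). ∎

**Remark 2.** Suppose that $m(\rho)=m_0/\rho$, where $m_0<\mu((0,\infty))$. At the fixed point, (3) gives $\int v\lambda/(1+v\lambda)\,d\mu\le m_0$ for $v={\rm ext}(\rho_\star,m(\rho_\star))$. The eigenvalues scale as $\sigma^{-2}$, so $m(\rho_\star)=O(\sigma^2)$ as $\sigma\to0$. Thus stable recovery holds above the threshold predicted in [12], [13], with no regularity condition on the denoiser.

### B. Block Error and Capacity

**Corollary 2 (Coded Systems).**

(a) Consider any code whose codewords satisfy $\|x\|^2\le N$. Take any denoisers, any final decoder based on $(r_1,\dots,r_T)$, and a grid as in Theorem 2(a). Let $p$ be the probability, in the Gaussian model, that a target is missed or the decoded message is wrong. Then the block error probability of DD-MAMP is at most $C(p^c+e^{-cN})$.

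(b) Every rate below $\frac12\int\log(1+\lambda)\,d\mu$ nats per entry is achieved, with exponentially small block error, by DD-MAMP with hard-decision AWGN decoders.

*Proof:* Part (a) follows from Theorems 1 and 2(a), averaged over the message.

For (b), fix $s<1$. Let $x$ be the sum of $T$ codewords from independent Gaussian codebooks, each of power $s/T$. The power constraint fails with exponentially small probability, in which case we send zero and count an error. Put
$$\bar v_t=1-\frac{t-1}T,\qquad \rho_t=F_\mu(\bar v_t)-4\varepsilon+\frac{\varepsilon t}T,\qquad D_t^*=\frac{\bar v_{t+1}}{1+\rho_t\bar v_{t+1}}.$$
Then $v_t^*=\bar v_t$, and Theorem 2(a) applies for small $\varepsilon$ and large $N$.

The denoiser $\phi_t$ subtracts the decoded layers from $r_t$ and decodes layer $t$, treating the later layers as noise. It returns the decoded sum plus the scalar LMMSE estimate of the remainder. Suppose that layer $t$ has rate below
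$$\frac12\log\frac{1+s\rho_t\bar v_t}{1+s\rho_t\bar v_{t+1}}.$$
By the Gaussian random coding bound and concentration of the Gaussian norm, $p$ is exponentially small on average over the codebooks. Part (a) then gives a deterministic code with exponentially small error.

Let $\varepsilon\to0$, $s\to1$ and $T\to\infty$. By (3), the sum rate tends to
$$\frac12\int_0^1\frac{F_\mu(v)}{1+vF_\mu(v)}\,dv=\frac12\int\log(1+\lambda)\,d\mu.\qquad∎$$

### C. Bayes Optimality

For $\theta>0$, put $\lambda_\theta=\min(\theta,1)\lambda+(\theta-1)_+$. For $\theta<1$, these eigenvalues describe the system at a lower SNR. For $\theta>1$, they describe the system together with an AWGN observation of SNR $\theta-1$. Let $\rho(\theta)$ be the smallest solution of (17) for the law of $\lambda_\theta$.

**Theorem 4 (Bayes Optimality).** Let $x$ have any sequence of priors on $\{\|x\|^2\le N\}$. Suppose that, for each $\rho>0$, the MSE of the posterior mean on the AWGN channel converges in probability to $m(\rho)$, where $m$ is continuous. If $\rho(\theta)$ is continuous, then
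$$\mathbb E\,{\rm mse}(\mathbb E[x|A,y])\to m(\rho_\star), \tag{18}$$
$$\frac{I(x;y|A)}N\to\frac12\int_0^{\rho_\star}m(\rho)\,d\rho+\frac12\int\log\frac{1+v_\star\lambda}{1+v_\star\rho_\star}\,d\mu, \tag{19}$$
where $v_\star={\rm ext}(\rho_\star,m(\rho_\star))$. Thus DD-MAMP comes arbitrarily close to the MMSE.

The function $\rho(\theta)$ is continuous if (17) has a unique solution for every $\theta$. This uniqueness always holds when the priors are log-concave.

*Proof:* See Appendix B. ∎

## VI. Conclusion

Dithered damping turns the L-banded covariance of SS-MAMP into a statement about the full law of the messages. This law is within a dimension-free divergence of the Gaussian model, for all signals of bounded power and all measurable denoisers. Neither the guaranteed SNRs nor the order of the divergence can be improved in general.

The constants have not been optimized, and they deteriorate as $T$ and $\Lambda$ grow or $\varepsilon$ shrinks. In particular, the results do not settle the small-system instability of full damping reported in [1]. Finding the best dependence on these parameters remains open.

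## Appendix A: Proof of Lemmas 2 and 3

### A. Conditioning

We build an orthogonal frame $q_0,k_1,q_1,k_2,q_2,\dots$ of normalized vectors. Choose $q_0$ with $x\in E_0={\rm span}(q_0)$. For $t\le J$:

- $k_t$ is the normalized component of $h_t$ orthogonal to $E_{t-1}$;
- $q_t$ is the normalized component of $u_t$ orthogonal to $E_{t-1}$ and $k_t$;
- $E_t=E_{t-1}+{\rm span}(k_t,q_t)$.

The frame of $E_t$ is a function of $x,h_1,\dots,h_t$. The space $E_t$ contains $x$, all $h_s$ and $u_s$ with $s\le t$, and $f_{t+1}$.

Write $\tilde a=V^{\rm T}a$. Let $\mathcal G_0$ be generated by $\nu$ and $\tilde q_0$. To form $\mathcal G_t$, adjoin $(\tilde z_t,h_t,\tilde q_t)$ if $t\le J$, and only $h_t$ otherwise. We claim the following on $\{J\ge t\}$.

1. The rotated frame of $E_t$, the scalars up to $v_{t+1}$, and the vectors $\tilde h_t,\tilde x_{t+1},\tilde e_{t+1}$ are $\mathcal G_t$-measurable.
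2. Given $\mathcal G_t$, the matrix $V$ is uniform among the orthogonal matrices that map the rotated frame to the frame.

We use the standard conditioning property of Haar measure [5], [6]. Suppose that $V$ is uniform subject to such constraints. Then the image under $V$ or $V^{\rm T}$ of one further orthogonal vector is uniform on the corresponding sphere in the orthogonal complement. Given this image, $V$ is uniform subject to the enlarged constraints.

The claims hold for $t=0$. Assume them for $t-1$, and let $J\ge t$. The vector $\tilde z_t$ is standard Gaussian and independent of $(\mathcal G_{t-1},V)$, so revealing it does not change the law of $V$. It determines $\tilde h_t$ and, almost surely, $\tilde k_t$.

Revealing $h_t$ is now the same as revealing $k_t=V\tilde k_t$. This determines $u_t$ and $q_t$. Revealing $\tilde q_t=V^{\rm T}q_t$ adds one more constraint and determines $\tilde u_t$. The remaining quantities are computed from inner products and diagonal matrices. This proves the claims.

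Since $\tilde\zeta_t$ is $\mathcal G_{t-1}$-measurable, Lemma 2(a) follows. The argument also shows that, given everything revealed before it, $\tilde q_t$ is uniform on the sphere of radius $\sqrt N$ in a subspace of codimension $2t$.

### B. Inner Products

Let $G=\max(\|\nu\|,\|z_1\|,\dots,\|z_T\|)$ and $\Omega=\{G\le2\sqrt N\}$. Then $\Pr(\Omega^c)\le Ce^{-cN}$. All coefficients in (8) are bounded. Hence every vector considered below has norm at most $C(\sqrt N+G)$. The only exception is $d_t$, which enters the iteration only through $u_t$.

For scalars, write $X\approx Y$ if $\|\sqrt N(X-Y)1_\Omega\|_{\psi_2}\le C$. Call two vectors *close* if their distance times $1_\Omega$ has sub-Gaussian norm at most $C$. Relations involving iteration $t$ are asserted on $\{J\ge t\}$.

These relations can be added and multiplied by bounded random scalars. A vector in an inner product can be replaced by a close vector.

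Call a random function $p$ *admissible* if
$$p(\lambda)=\sum_{j\ge0}\alpha_j(1-\lambda/\Lambda)^j,$$
where $|\alpha_j|\le\bar\alpha_j$ for a deterministic sequence with $\sum_j\bar\alpha_j\le C$. Sums and products of admissible functions are admissible. For any random $v\in[0,1]$,
$$\frac1{1+v\lambda}=\frac1{1+v\Lambda}\sum_{j\ge0}\Big(\frac{v\Lambda}{1+v\Lambda}\Big)^j\Big(1-\frac\lambda\Lambda\Big)^j. \tag{20}$$
Thus $a_v$ and $p_v$ are admissible.

We claim that, for admissible $p$ and for $a,a'$ in the list $w,q_0,z_1,q_1,\dots,z_J,q_J$,
$$\langle a|p(W)a'\rangle\approx\begin{cases}\langle\lambda p\rangle,&a=a'=w,\\ \langle p\rangle,&a=a'\ne w,\\ 0,&a,a'\text{ different members of the list.}\end{cases} \tag{21}$$

First let $p$ be deterministic with $|p|\le1$. By Part A and (7), the vectors $\tilde q_j$ can be coupled to close standard Gaussian vectors. Together with $\nu$ and the $\tilde z_j$, these Gaussian vectors are independent.

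For the Gaussian vectors, the left side of (21) is an average of independent sub-exponential variables with the stated mean. By Bernstein's inequality [25], $\sqrt N$ times its deviation exceeds $s$ with probability at most $2e^{-c\min(s^2,s\sqrt N)}$. On $\Omega$, only $s\le C\sqrt N$ is relevant, so (21) holds uniformly over such $p$.

For admissible $p$, apply this to each power $(1-\lambda/\Lambda)^j$ and use the triangle inequality with weights $\bar\alpha_j$. In particular, $p$ may depend arbitrarily on all the data.

### C. Orthogonality and L-Banded Covariances

We prove the following statements by induction on $t$:
$$\langle g_s|g_t\rangle\approx\rho_s\approx\langle g_s|\xi_t\rangle\quad(1\le s\le t), \tag{22a}$$
$$k_s\text{ is close to }\delta_s/\sqrt{\Delta_s}\quad(1\le s\le t), \tag{22b}$$
$$\langle f_{t+1}|k_s\rangle\approx0,\qquad\langle f_{t+1}+v_{t+1}g_t|u_s\rangle\approx0\quad(1\le s\le t), \tag{22c}$$
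$$\langle f_{t+1}|f_s\rangle\approx v_{t+1}\quad(1\le s\le t+1). \tag{22d}$$

For $t=0$, only (22d) needs proof. By (21), $\langle b|b\rangle\approx\langle\lambda^2\rangle\langle x|x\rangle+\langle\lambda\rangle$. Also $\langle\lambda^2\rangle\ge\varepsilon^2$, and clipping cannot increase the error. Hence $v_1\approx\langle x|x\rangle=\langle f_1|f_1\rangle$.

Now assume (22) up to $t-1$.

*1) Linear estimation.* For $s\le t$, we have $f_s\in E_{s-1}$. By (22c), $f_s$ is close to a combination of $q_0,\dots,q_{s-1}$ with bounded coefficients. Insert this into (9), and use (21) and $\langle p_v\rangle=0$. For $s,j\le t$, this gives
$$\langle\xi_s|q_j\rangle\approx0,\qquad\langle\xi_s|z_j\rangle\approx0. \tag{23}$$
Using also (22d) and (4),
$$\langle\xi_s|\xi_t\rangle\approx\langle\lambda a_{v_s}a_{v_t}\rangle+\langle p_{v_s}p_{v_t}\rangle\langle f_s|f_t\rangle\approx F_s. \tag{24}$$

*2) Damping.* Each $g_s$ is a bounded combination of $\xi_1,\dots,\xi_s,z_1,\dots,z_s$. Hence $\langle g_s|q_j\rangle\approx0$ for $s,j\le t$, and consequently
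$$\langle g_s|f_j\rangle\approx0\qquad(s,j\le t). \tag{25}$$
For $1\le s<t$, we also have $\langle g_s|z_t\rangle\approx0$. Equations (23) and (24), at times $t$ and $t-1$, give $\langle g_s|\xi_t\rangle\approx\langle g_s|\xi_{t-1}\rangle\approx\rho_s$.

It follows that $\zeta_t$ has inner product $\approx0$ with $z_t$, with $g_s$ for $s<t$, and with $q_j$ for $j\le t$. By (22b), it has inner product $\approx0$ with every frame vector of $E_{t-1}$. Moreover,
$$\langle\zeta_t|\zeta_t\rangle\approx\langle\zeta_t|\xi_t\rangle\approx F_t-\rho_{t-1}\ge\varepsilon.$$
These facts give
$$\|\eta_t1_\Omega\|_{\psi_2}\le C. \tag{26}$$

The increment $\delta_t=\omega_t\zeta_t+\kappa_tz_t$ also has inner product $\approx0$ with the frame of $E_{t-1}$. In addition,
$$\langle\delta_t|\delta_t\rangle\approx\omega_t\Delta_t+\kappa_t^2=\Delta_t,\qquad\langle\delta_t|\xi_t\rangle\approx\Delta_t.$$
This proves (22a). The vectors $h_t$ and $\delta_t$ have the same component orthogonal to $E_{t-1}$, so (22b) follows.

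*3) Validation.* By (22a), (22b) and (23), the vector $\xi_t-g_t$ has inner product $\approx0$ with the whole frame of $E_t$. Hence it has inner product $\approx0$ with $u_t\in E_t$. Since $u_t\perp h_t$,
$$\langle u_t|e_t\rangle=(F_t-\rho_t)\langle u_t|x\rangle+\langle u_t|\xi_t-g_t\rangle.$$
As $F_t-\rho_t\ge\varepsilon$ and $|\langle u_t|x\rangle|\le1$, we obtain $c_t\approx\langle u_t|x\rangle$.

*4) Orthogonalization.* Write
$$\hat f=\hat x_t-x=f^-+c_tu_t,\qquad f^-=\frac{f_t+v_tg_t}{1+v_t\rho_t}.$$
Recall that $x=-f_1$ and $h_s=\rho_sx+g_s$. By (22a), (22d) and (25),
$$\langle f^-|h_s\rangle\approx0\quad(s\le t),\qquad\langle f^-|f^-\rangle\approx\frac{v_t}{1+v_t\rho_t}.$$
For $s<t$, we have $\langle f^-|u_s\rangle\approx0$. This follows from (22c) at time $t-1$ and from $\langle\delta_t|u_s\rangle\approx0$.

The vector $f^-+x$ lies in the span of $h_1,\dots,h_t,u_1,\dots,u_{t-1}$. Hence $\langle f^-|u_t\rangle=-\langle x|u_t\rangle\approx-c_t$. Altogether,
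$$\langle\hat f|h_s\rangle\approx0,\quad\langle\hat f|u_s\rangle\approx0\quad(s\le t),\qquad\langle\hat f|\hat f\rangle\approx D_t. \tag{27}$$
The positive part in (8c) does not affect the last relation, because $\langle\hat f|\hat f\rangle\ge0$.

The vectors $\hat x_t,x_1,\dots,x_{t+1}$ are bounded combinations of the $h_s$ and $u_s$. Thus (27) gives $\langle\hat f|x\rangle\approx-D_t$, and then
$$\langle\hat f|f_s\rangle\approx D_t\quad(s\le t+1),\qquad\langle\hat f|g_s\rangle\approx\rho_sD_t\quad(s\le t).$$
By (8d),
$$f_{t+1}=\frac{\hat f-D_tg_t}{1-\rho_tD_t},\qquad f_{t+1}+v_{t+1}g_t=\frac{\hat f}{1-\rho_tD_t}.$$
The first identity yields $\langle f_{t+1}|g_s\rangle\approx0$ for $s\le t$. With (25), it then yields (22d). Equation (22c) follows from (22b), (27) and the second identity. This completes the induction.

### D. Completion of the Proofs

On $\Omega^c$, we have $\eta_t\le C(\sqrt N+G)\le3C(G-\sqrt N)_+$. The last variable has bounded sub-Gaussian norm. Together with (26), this proves Lemma 2(b).

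A relation $X\approx Y$ implies $\Pr(|X-Y|>\tau)\le Ce^{-cN\tau^2}$ for $\tau\le1$. Hence (27) gives the first inequality in (10).

For the second inequality, let $S$ be the span of $h_1,u_1,\dots,h_t,u_t$. Each $u_s$ is at distance $\sqrt N$ from the span of its predecessors in this list. By Step 2, each $h_s$ is at distance at least $\sqrt{N\Delta_s}/2$ from the span of its predecessors, except with probability $Ce^{-cN}$. On this event and $\Omega$, normalized vectors of $S$ have bounded coefficients in the list.

Equation (27) therefore gives $\|\Pi_S\hat f\|^2\le N\tau/2$ with probability at least $1-Ce^{-cN\tau^2}$. Both $d_t$ and $\hat x_t$ lie in $S$, so
$$\|d_t-x\|^2\ge\|\Pi_S^\perp x\|^2=\|\hat f\|^2-\|\Pi_S\hat f\|^2.$$
This proves (10).

Finally, $\check x_t-x=(I+v_{t+1}W)^{-1}(f_{t+1}+v_{t+1}w)$. Equations (21), (22c) and (22d) give (11). ∎

## Appendix B: Proof of Theorem 4

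Let $i(\rho)=\frac12\int_0^\rho m$. By the I-MMSE identity [26] and bounded convergence, $i(\rho)$ is the limiting mutual information per entry of the AWGN channel.

Let $I_N(\theta)$ be the mutual information per entry for the eigenvalues $\lambda_\theta$, given $W$. Let $f$ be the error of the posterior mean in that system. The same identity gives
$$I_N'(\theta)=\tfrac12\mathbb E\langle f|Wf\rangle\quad(\theta<1),\qquad I_N'(\theta)=\tfrac12\mathbb E\langle f|f\rangle\quad(\theta>1).$$

*1) Bound on the derivative.* Put $v(\theta)={\rm ext}(\rho(\theta),m(\rho(\theta)))$. Apply Corollary 1 with $\rho_T$ just below $\rho(\theta)$. By (10), $v_{T+1}\le{\rm ext}(\rho_T,m(\rho_T))+o_P(1)$.

Use the estimate $\check x_T$ if $J=T$, and zero otherwise. Its losses are uniformly integrable, by the norm bound in Appendix A-B. The posterior mean minimizes every positive semidefinite quadratic loss. Letting $\rho_T\uparrow\rho(\theta)$ in (11) gives, for $\theta\ne1$,
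$$\limsup_NI_N'(\theta)\le\psi(\theta):=\frac12\int\frac{v(\theta)\,\partial_\theta\lambda_\theta}{1+v(\theta)\lambda_\theta}\,d\mu. \tag{28}$$

*2) Area identity.* Comparison with a linear estimator gives $m(\rho)\le1/(1+\rho)$. Hence $m(\rho)=v/(1+v\rho)$ at $(\rho,v)=(\rho(\theta),v(\theta))$. Let $\Phi(\theta)$ be the value at this point of
$$i(\rho)+\frac12\int\log\frac{1+v\lambda_\theta}{1+v\rho}\,d\mu.$$
Its partial derivatives in $\rho$ and $v$ vanish there, by (3) and (17).

By (3), the transfer function is nondecreasing in $\theta$, and so is $\rho(\theta)$. Since $m$ is monotone, both $\rho(\theta)$ and $v(\theta)$ are continuous and of locally bounded variation. The chain rule and $\Phi(0+)=0$ give $\Phi(\theta)=\int_0^\theta\psi$.

The derivatives $I_N'$ are uniformly bounded, so (28) and Fatou's lemma imply
$$\limsup_N\,[I_N(\theta')-I_N(\theta)]\le\Phi(\theta')-\Phi(\theta),\qquad0\le\theta<\theta'. \tag{29}$$
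Taking $\theta=0$ shows that $\limsup_NI_N\le\Phi$.

For $\theta'>1$, the system includes an AWGN observation, so $\liminf_NI_N(\theta')\ge i(\theta'-1)$. Both $\rho(\theta')$ and $\lambda_{\theta'}$ lie in $[\theta'-1,\theta'-1+\Lambda]$. Using $m(\rho)\le1/\rho$, we obtain
$$\Phi(\theta')\le i(\theta'-1)+\frac\Lambda{\theta'-1}.$$
Insert these bounds into (29) and let $\theta'\to\infty$. This gives $\liminf_NI_N(\theta)\ge\Phi(\theta)$. Thus $I_N\to\Phi$, which proves (19).

*3) The MMSE.* The function $I_N$ is concave on $[1,\infty)$. The MMSE of the original system is therefore at least $2[I_N(1+s)-I_N(1)]/s$ for every $s>0$. Letting $N\to\infty$ and then $s\to0$ gives the lower bound $2\psi(1+)$, which equals $m(\rho_\star)$ by (3). The estimate of Step 1, at $\theta=1$, gives the matching upper bound. This proves (18).

*4) Sufficient conditions.* If $\theta_j\to\theta>0$, every limit point of $\rho(\theta_j)$ solves (17) at $\theta$. Uniqueness therefore implies continuity.

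Now let the prior be log-concave. On the AWGN channel, its posterior covariance $K$ satisfies $K\preceq I/\rho$, by the Brascamp–Lieb inequality [27]. Also $\frac{d}{d\rho}\mathbb E\,{\rm tr}K=-\mathbb E\,{\rm tr}K^2$ [28]. Hence $\rho\,m(\rho)$ is nondecreasing.

At a solution of (17) with extrinsic variance $v$, equation (3) gives
$$\rho\,m(\rho)=\int\frac{v\lambda_\theta}{1+v\lambda_\theta}\,d\mu,$$
and the right side is strictly increasing in $v$. Two solutions $\rho<\rho'$ would have $v>v'$, because the transfer function is nonincreasing. Then $\rho\,m(\rho)>\rho'm(\rho')$, a contradiction. ∎
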